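\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{hyperref,amsthm,amssymb,amsmath}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sumodd}{\sum_{k\ \mathrm{odd}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theor}{Theorem}
\newtheorem{corol}{Corollary}

\allowdisplaybreaks
\begin{document}

\title{Potential theory and a Kalm\'ar--Walsh theorem for univariate interpolation by Gaussian RBFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study interpolation by the Gaussians $e^{-N(x-x_k)^2/2}$ centered at $n$ arbitrary real nodes.
We show that the solution of a planar obstacle problem determines the power function up to a factor $O(n)$ and bounds the error for analytic functions, uniformly in the nodes and in $N$.
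For nodes in a segment and $N/n\to c\in(0,\infty)$, we then find the Runge region of every limiting node density bounded away from zero.
In the same regime we prove that the interpolants converge uniformly for all functions analytic on the segment if and only if the nodes follow one explicit distribution.
As an application, we prove that optimization by expected improvement, run with $N=n\ln(n+1)$ at step $n$, converges at the rate $e^{-\kappa n/\ln n}$ for every real-analytic function on the segment.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns univariate interpolation by the Gaussian radial basis functions (RBF) $e^{-N(x-x_k)^2/2}$ centered at the nodes $x_1,\ldots,x_n$. We ask for which nodes, which shape parameters $N$ and which analytic functions it converges.

For polynomial interpolation the answer is classical \cite{walsh}. Hermite's integral formula expresses the error through the logarithmic potential of the nodes. A level curve of this potential bounds the \emph{Runge region}: interpolation converges if the function is analytic there, while a pole inside the region causes divergence. By the theorem of Kalm\'ar and Walsh, interpolation converges for all functions analytic on a segment if and only if the nodes have the arcsine limiting distribution.

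For Gaussians only parts of this picture are available. Our starting point is the paper of Yarotsky \cite{yar}, who derived an error formula for arbitrary nodes from the Harish-Chandra-Itzykson-Zuber integral. He deduced that, for fixed $N$, both interpolation and optimization by expected improvement converge exponentially if the function extends analytically far enough from the segment. The rate in his bound is the same as for polynomials, and the constant grows exponentially with $N$, so the bound does not show what is gained by narrowing the Gaussians. Platte and Driscoll \cite{pd} developed a potential theory for Gaussians with \emph{equally spaced centers}, which a change of variables turns into weighted polynomials. They found nodes, different from the centers, that prevent the Runge phenomenon. Platte \cite{platte} gave a contour integral for the remainder and explored the effect of moving the centers. For arbitrary nodes and fixed $N$, upper and lower bounds on the power function or its norms were obtained in \cite{yarei,ks}; they differ by factors exponential in $n$. To our knowledge, the potential that governs the usual scheme, in which the centers coincide with arbitrary nodes, has not been identified.

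In Section \ref{sec:2} we show that this potential is the largest subharmonic function that has logarithmic poles at the nodes and lies below $N(\im z)^2$. It gives the power function up to a factor $O(n)$ and yields a substitute for Hermite's formula. These bounds hold for all nodes and all $N$, with absolute constants.

In Sections \ref{sec:3} and \ref{sec:4} we take nodes in $[-1,1]$ and let $N/n\to c\in(0,\infty)$. This is the critical regime, in which the Runge region has size of order one and depends on the shape parameter. We find this region when the limiting potential is negative on the segment, in particular for all limiting densities bounded away from zero. We then prove our main result, the analog of the Kalm\'ar--Walsh theorem: exactly one limiting distribution gives convergence for all analytic functions, and we compute it. It is also the limiting distribution of the nodes maximizing the determinant of the interpolation matrix, which Bos and De Marchi \cite{bdm} studied for fixed $N$.

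Finally, in Section \ref{sec:5} we return to optimization by expected improvement. We show that the large domain of analyticity required in \cite{yar} is not needed if the covariance is narrowed at a suitable prescribed rate.

Our tools come from other areas. The obstacle problem is that of partial balayage and quadrature domains \cite{gs,gsj}; it also appears in the study of Gaussian weights with point charges \cite{bh}. Comparing weighted spaces of holomorphic functions with subharmonic envelopes by means of H\"ormander's estimate is a standard method in complex geometry \cite{berman,rwn}. The explicit solution in Section \ref{sec:4} uses the Schwarz function \cite{davis}.

\section{Interpolation error bounds for arbitrary nodes}\label{sec:2}

Let $X=\{x_1,\ldots,x_n\}\subset\R$ be a set of distinct nodes and let $N>0$. The interpolant $If=I_Xf$ is the linear combination of the functions $e^{-N(x-x_k)^2/2}$ that agrees with $f$ on $X$. We write it as $If=\sum_k f(x_k)u_k$, where $u_k$ are the cardinal functions. Throughout the paper $y=\im z$, $A$ is the area measure, and $C$ denotes absolute constants that may change from line to line.

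We will estimate two quantities. The first is the interpolation error for the function $f_w(x)=1/(w-x)$:
\begin{equation}\label{eq:E}
E(x,w)=\frac1{w-x}-\sum_{k=1}^n\frac{u_k(x)}{w-x_k}.
\end{equation}
It controls the error for all analytic functions. Indeed, if Cauchy's formula for $f$ over a cycle $\gamma$ holds at the points of $X\cup\{x\}$, then
\begin{equation}\label{eq:contour}
f(x)-If(x)=\frac1{2\pi i}\oint_\gamma E(x,w)f(w)\,dw.
\end{equation}

The second is the power function. The native space $\mathcal H$ of the Gaussian consists of the entire functions $g$ for which
\begin{equation*}
\|g\|^2=\frac N\pi\int_\C|g(z)|^2e^{-2Ny^2}dA<\infty.
\end{equation*}
Indeed, multiplication by $e^{Nz^2/2}$ maps this space isometrically onto the Fock space with kernel $e^{Nz\bar w}$, so its reproducing kernel is $e^{-N(z-\bar w)^2/2}$. In particular,
\begin{equation}\label{eq:growth}
|g(z)|\le\|g\|e^{Ny^2},\quad g\in\mathcal H.
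\end{equation}
We use the norm $\|\cdot\|$ for non-analytic functions as well. On $\mathcal H$ the operator $I$ is an orthogonal projection. The \emph{power function} $\sigma=\sigma_X$ is
\begin{equation*}
\sigma(x)=\sup_{g\in\mathcal H,\ \|g\|\le1}|g(x)-Ig(x)|=\sup\{|g(x)|: g\in\mathcal H,\ \|g\|\le1,\ g|_X=0\}.
\end{equation*}

We now define the potential. Let $\nu$ be a finite positive measure with compact support in $\R$, and let $c>0$. Call a subharmonic function $h$ on $\C$ \emph{admissible} for $(\nu,c)$ if
\begin{equation*}
h\le cy^2,\qquad \Delta h\ge2\pi\nu.
\end{equation*}
We use the structure theorem of partial balayage \cite{gs,gsj}. For a measure $\nu$ singular with respect to area, as ours is, it says the following. There is a largest admissible function $H=H_{\nu,c}$. If
\begin{equation*}
V=cy^2-H,\qquad\Omega=\{V>0\},
\end{equation*}
then $\Omega$ is open and bounded, and $\Delta V=2c\one_\Omega-2\pi\nu$ in the sense of distributions. Since $V$ has compact support, it follows that
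\begin{equation}\label{eq:V}
A(\Omega)=\frac{\pi\nu(\R)}c,\qquad V(z)=\frac c\pi\int_\Omega\ln|z-w|\,dA(w)-U_\nu(z),
\end{equation}
where $U_\nu(z)=\int\ln|z-t|\,d\nu(t)$.

\begin{theor}\label{thm:1}
Let $H=H_{\nu,N}$, where $\nu=\sum_{k=1}^n\delta_{x_k}$. Then for all $x\in\R$ and $w\in\C\setminus(X\cup\{x\})$
\begin{gather}
\frac{e^{H(x)}}{Cn}\le\sigma(x)\le e^{H(x)},\label{eq:power}\\
|E(x,w)|\le Cn^2\Big(\sqrt N+\frac1{|w-x|}\Big)e^{H(x)-\min(H(w),0)}.\label{eq:hermite}
\end{gather}
The constant $C$ does not depend on $n$, $X$ or $N$.
\end{theor}

\begin{proof}
The substitution $z\mapsto\sqrt Nz$ reduces the theorem to the case $N=1$, which we now assume. We may also assume that $x\notin X$. We begin with three properties of $H$.

First, let $g$ be an entire function vanishing on $X$, and let $B>0$. Then
\begin{equation}\label{eq:schwarz}
|g|\le Be^{y^2}\ \text{on }\C\quad\Longrightarrow\quad|g|\le Be^{H}\ \text{on }\C,
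\end{equation}
because $\ln|g/B|$ is admissible unless $g\equiv0$. Together with \eqref{eq:growth}, this proves the upper bound in \eqref{eq:power}.

Second, let $\omega(z)=\prod_k(z-x_k)$. By \eqref{eq:V},
\begin{equation}\label{eq:h}
H=\ln|\omega|+h,\quad\text{where $h$ is continuous and } 0\le\Delta h\le2.
\end{equation}

Third,
\begin{equation}\label{eq:far}
H(z)=y^2\quad\text{if }\dist(z,X)\ge\sqrt n.
\end{equation}
To see this, let $v(z)=\ln(\sqrt n/|z|)-(1-|z|^2/n)/2$ for $|z|<\sqrt n$, and $v(z)=0$ otherwise. Then $v\ge0$ and $\Delta v\le2/n-2\pi\delta_0$. Hence $y^2-\sum_kv(z-x_k)$ is admissible, which gives \eqref{eq:far}.

The next lemma turns a cut-off function into an element of $\mathcal H$ without changing its values at the nodes.

\begin{lemma}\label{lm:dbar}
Let either $M\equiv1$, or $M(z)=1+8n/|z-w|^2$ with some $w\in\C$. Let $F$ be a compactly supported Lipschitz function on $\C$ such that
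\begin{equation*}
Q=\int_\C|\dbar F|^2Me^{-2H}dA<\infty.
\end{equation*}
Then there is $g\in\mathcal H$ with $\|g-F\|^2\le CnQ$ and $g=F$ on $X$. For the second choice of $M$ we also have $g(w)=F(w)$.
\end{lemma}
\begin{proof}
We use H\"ormander's theorem \cite{horm65} in the following form: if $\varphi$ is subharmonic on $\C$ and $\Delta\varphi\ge a>0$, then for every $v\in L^2(e^{-\varphi}dA)$ the equation $\dbar u=v$ has a solution with
\begin{equation*}
\int|u|^2e^{-\varphi}dA\le\frac4a\int|v|^2e^{-\varphi}dA.
\end{equation*}
Let $q(y)$ be the even $C^1$ function with $q(0)=0$ such that $q''=1/n$ for $|y|<\sqrt n$, $q''=-1$ for $\sqrt n<|y|<\sqrt n+1/\sqrt n$, and $q''=0$ for larger $|y|$. It is constant for large $|y|$, and $0\le q\le1$. By \eqref{eq:far}, $\Delta H=2$ for $|y|>\sqrt n$, so $\Delta(2H+q)\ge1/n$ on $\C$. Also,
\begin{equation*}
\Delta(-\ln M)\ge-\frac{32n}{(|z-w|^2+8n)^2}\ge-\frac1{2n}.
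\end{equation*}
We can therefore take $\varphi=2H+q-\ln M$, $a=1/(2n)$ and $v=\dbar F$. We get $u$ with
\begin{equation*}
\int|u|^2Me^{-2H}dA\le8enQ.
\end{equation*}
The function $g=F-u$ is entire, and so $u$ is continuous. The weight $Me^{-2H}$ is not integrable near a node, nor near $w$ for the second choice of $M$. Hence $u$ vanishes at these points. The bound on $\|u\|$ follows from $Me^{-2H}\ge e^{-2y^2}$.
\end{proof}

We apply this lemma twice.

\begin{lemma}\label{lm:ext}
Let $f$ be analytic with $|f|\le1$ in the set $O=\{z:\dist(z,X)<2\sqrt n\}$, and let $\ell$ be the length of $O\cap\R$. Then $\|If\|^2\le C\ell$.
\end{lemma}
\begin{proof}
Take a Lipschitz function $0\le\chi\le1$ with $|\nabla\chi|\le2/\sqrt n$ that equals 1 for $\dist(z,X)\le\sqrt n$ and 0 for $\dist(z,X)\ge\frac32\sqrt n$. Put $F=\chi f$ and $M\equiv1$. The projection of $O$ on the real axis is $O\cap\R$, so $\int_Oe^{-2y^2}dA\le C\ell$. Hence $\|F\|^2\le C\ell$ and, by \eqref{eq:far}, $Q\le C\ell/n$. Lemma \ref{lm:dbar} gives $g\in\mathcal H$ with $g=f$ on $X$ and $\|g\|^2\le C\ell$. Finally, $\|If\|=\|Ig\|\le\|g\|$.
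\end{proof}

\begin{lemma}\label{lm:peak}
For every $w\in\C\setminus X$ there is $g_w\in\mathcal H$ such that $g_w|_X=0$, $g_w(w)=1$ and $\|g_w\|\le Cne^{-H(w)}$.
\end{lemma}
\begin{proof}
Let $h_0$ be the harmonic function in the disc $|z-w|<1$ with the same boundary values as the function $h$ from \eqref{eq:h}. By the maximum principle, $h\le h_0\le h+(1-|z-w|^2)/2$. Write $h_0=\re\phi$ with $\phi$ analytic, and put $W=\omega e^\phi$. Then in this disc
\begin{equation*}
e^H\le|W|\le e^{H+1/2}.
\end{equation*}
Take a smooth function $0\le\chi\le1$ with compact support in the disc, such that $\chi=1$ for $|z-w|\le1/2$ and $|\nabla\chi|\le C$. For $F=\chi W$ and the second choice of $M$ we have $\|F\|\le C$ and $Q\le Cn$. Lemma \ref{lm:dbar} gives $g$ with $g|_X=0$, $g(w)=W(w)$ and $\|g\|\le Cn$. Put $g_w=g/W(w)$.
\end{proof}

Lemma \ref{lm:peak} with $w=x$ proves the lower bound in \eqref{eq:power}.

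It remains to prove \eqref{eq:hermite}. Let $p$ be the interpolant of the constant 1 on the $n+1$ nodes $X\cup\{x\}$. Lemma \ref{lm:ext} for these nodes, where $\ell\le4(n+1)^{3/2}$, gives $\|p\|\le Cn$. Applying \eqref{eq:growth} to $p$ and then \eqref{eq:schwarz} to $p-1$, we get $|p(w)|\le1+Cne^{H(w)}$. Hence the function $g=p(w)g_w$ satisfies
\begin{equation*}
\|g\|\le Cn^2e^{-\min(H(w),0)}.
\end{equation*}
The difference $p-g$ vanishes at $w$, so the function
\begin{equation*}
R(z)=\frac{p(z)-g(z)}{w-z}
\end{equation*}
is entire. Moreover, $\|R\|\le\|p-g\|$. Indeed, let $k_w$ be the normalized reproducing kernel at $w$. The functions $e_j=(z-w)^jk_w/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $\mathcal H$, as they correspond to the translated monomial basis of the Fock space. The expansion of $p-g$ does not contain $e_0$, and $e_j/(z-w)=e_{j-1}/\sqrt j$.

Now $R=f_w$ on $X$, while $f_w(x)=R(x)+g(x)/(w-x)$. Since $g$ vanishes on $X$,
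\begin{equation*}
|E(x,w)|=\Big|R(x)-IR(x)+\frac{g(x)}{w-x}\Big|\le\sigma(x)\Big(\|p\|+\|g\|+\frac{\|g\|}{|w-x|}\Big).
\end{equation*}
Together with $\sigma(x)\le e^{H(x)}$, this gives \eqref{eq:hermite}.
\end{proof}

\noindent
{\bf Remark.} For polynomial interpolation, Hermite's formula says that the error for $f_w$ has modulus $e^{U_\nu(x)-U_\nu(w)}/|w-x|$. In \eqref{eq:hermite} the potential $U_\nu$ is replaced by $H$, and the gain from a distant singularity stops at the level $H=0$.

\medskip
Lemma \ref{lm:ext} also shows that, once $N/n$ is large, the error for an analytic function exceeds the power function by only a moderate factor, however the nodes are placed.

\begin{corol}\label{cor:1}
Let $0<\delta\le1$, and let $f$ be analytic with $|f|\le1$ in the $\delta$-neighborhood of $[-1,1]$ in $\C$. If $X\subset[-1,1]$ and $N\ge4(n+1)/\delta^2$, then
\begin{equation*}
|f(x)-If(x)|\le CN^{1/4}\sigma(x),\quad x\in[-1,1].
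\end{equation*}
\end{corol}
\begin{proof}
Let $x\notin X$ and $g=I_{X\cup\{x\}}f$. After rescaling by $\sqrt N$, Lemma \ref{lm:ext} applies to these $n+1$ nodes with $\ell\le4\sqrt N$, so $\|g\|\le CN^{1/4}$. It remains to note that $f(x)-If(x)=g(x)-Ig(x)$.
\end{proof}

\section{The Runge region}\label{sec:3}

We now consider sets $X_n\subset[-1,1]$ of $n$ nodes, not necessarily nested, and shape parameters $N_n$. The corresponding interpolation operator and error \eqref{eq:E} are denoted $I_n$ and $E_n$. Let $\mu_n=\frac1n\sum_{x\in X_n}\delta_x$. In this section we assume that
\begin{equation}\label{eq:regime}
N_n/n\to c\in(0,\infty),\qquad\mu_n\to\mu\ \text{weakly},
\end{equation}
where $n$ may run through a subsequence. We put $H=H_{\mu,c}$ and $D=\{H<0\}$. The set $D$ is open, and it is bounded because $D\subset\Omega$.

\begin{theor}\label{thm:2}
Assume \eqref{eq:regime}.
\begin{enumerate}
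\item Let $t\le0$, and let $f$ be analytic in a neighborhood of $[-1,1]\cup\overline{\{H<t\}}$. Then for every compact $K\subset[-1,1]$
\begin{equation*}
\limsup_{n\to\infty}\max_K|f-I_nf|^{1/n}\le\exp\big(\max_KH-t\big).
\end{equation*}
\item For almost every $x\in[-1,1]\cap D$ (with respect to length) and almost every $w$ in the component of $D$ containing $x$ (with respect to area),
\begin{equation*}
\limsup_{n\to\infty}|f_w(x)-I_nf_w(x)|^{1/n}=e^{H(x)-H(w)}.
\end{equation*}
\end{enumerate}
\end{theor}

\begin{proof}
Let $H_n=H_{\mu_n,N_n/n}$, so that the potential in Theorem \ref{thm:1} is $nH_n$.

\begin{lemma}\label{lm:limit}
Under assumption \eqref{eq:regime}:
\begin{enumerate}
\item[(a)] $H_n\to H$ locally uniformly in $\C\setminus[-1,1]$, and $\limsup H_n(z_n)\le H(z)$ whenever $z_n\to z\in\C$;
\item[(b)] $H_n\to H$ in $L^1[-1,1]$;
\item[(c)] for every $x\in\R$, the mean values of $H$ over $[x,x+r]$ and over $[x-r,x]$ tend to $H(x)\in[-\infty,0]$ as $r\to0$.
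\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_n,\Omega_n$ correspond to $H_n$. We first show that $\one_{\Omega_n}\to\one_\Omega$ weakly-$*$ in $L^\infty$. The sets $\Omega_n$ lie in a fixed disc by the rescaled form of \eqref{eq:far}. Let $\beta$ be the limit of $\one_{\Omega_n}$ along a subsequence. Then $0\le\beta\le1$ and $\int\beta\,dA=\pi/c$. The map $z\mapsto\ln|z-\cdot|$ is continuous into $L^1$ of the disc, so the integrals $\int_{\Omega_n}\ln|z-w|\,dA(w)$ converge locally uniformly along this subsequence. By \eqref{eq:V}, $V_n$ converges locally uniformly off $[-1,1]$ to
\begin{equation*}
W(z)=\frac c\pi\int\beta(w)\ln|z-w|\,dA(w)-U_\mu(z).
\end{equation*}
The function $cy^2-W$ is subharmonic with Laplacian at least $2\pi\mu$. It is at most $cy^2$ off the segment, and hence everywhere by the sub-mean inequality. So it is admissible, and $W\ge V$. Consequently each compact subset of $\Omega\setminus[-1,1]$ eventually lies in $\Omega_n$, and $\beta=1$ a.e.\ on $\Omega$. Since $A(\Omega)=\pi/c$, we get $\beta=\one_\Omega$.

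It follows that $H_n-U_{\mu_n}$ converges locally uniformly on $\C$ to the continuous function $H-U_\mu$. So it suffices to check (a)--(c) for $U_{\mu_n}$ and $U_\mu$.

Claim (a) holds because the logarithmic kernel is upper semicontinuous, and continuous off the diagonal. Claim (b) holds because $t\mapsto\ln|\cdot-t|$ is continuous into $L^1[-1,1]$. In (c), the upper limit of the means is at most $U_\mu(x)$ by upper semicontinuity. If $U_\mu(x)>-\infty$, the opposite bound follows from Fatou's lemma, since the mean of $\ln|\cdot-t|$ over either interval is at least $\ln|x-t|-C$. (Consider separately the cases $|x-t|\ge2r$ and $|x-t|<2r$.)
\end{proof}

To prove part 1, choose a cycle $\gamma$ that avoids the compact set $[-1,1]\cup\overline{\{H<t\}}$ and for which Cauchy's formula for $f$ holds on this set. On $\gamma$ we have $\min(H,0)\ge t$. The claim now follows from \eqref{eq:contour}, \eqref{eq:hermite} and Lemma \ref{lm:limit}(a).

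In part 2 the inequality ``$\le$'' holds for all $w\in D\setminus[-1,1]$, again by \eqref{eq:hermite} and Lemma \ref{lm:limit}(a). For the opposite inequality, use Lemma \ref{lm:limit}(b) to pass to a subsequence along which $H_n(x)\to H(x)>-\infty$ for almost every $x\in[-1,1]$. Fix such a point $x\in D$ that belongs to no $X_n$, and let $D_x$ be its component in $D$. Consider
\begin{equation*}
s_n(w)=\frac1n\ln|(w-x)E_n(x,w)|+H_n(w)-H_n(x).
\end{equation*}
By \eqref{eq:E}, $(w-x)E_n(x,w)$ is a rational function of $w$ that equals 1 at $w=x$ and has at most simple poles at the nodes. These poles are cancelled by the logarithmic singularities of $H_n$. Thus $s_n$ is subharmonic on $\C$, and $s_n(x)=0$.

On each compact subset of $D_x$ we have $H_n<0$ for large $n$, by Lemma \ref{lm:limit}(a). Hence $s_n\le O(n^{-1}\ln n)$ there, by \eqref{eq:hermite}. We now use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{horm}: on a domain, a sequence that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $s$, with $\limsup s_n\le s$ everywhere along this subsequence. The first case is excluded by $s_n(x)=0$. In the second, $s\le0$ on $D_x$ and $s(x)\ge0$, so $s\equiv0$ by the maximum principle. A further subsequence of $s_n$ tends to 0 almost everywhere in $D_x$, which proves part 2.
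\end{proof}

\begin{corol}\label{cor:2}
Assume \eqref{eq:regime}, and suppose that $t^*=\max_{[-1,1]}H<0$. If $f$ is analytic in a neighborhood of $\{H\le t^*\}$, then $I_nf\to f$ uniformly on $[-1,1]$ at an exponential rate. For almost every $w\in\{H<t^*\}$ the sequence $\max_{[-1,1]}|I_nf_w|$ is unbounded.
\end{corol}
\begin{proof}
The function $H$ is continuous off the segment. So for $t^*\le t<0$ the sets $\{H\le t\}$ are compact, contain the segment, and decrease to $\{H\le t^*\}$ as $t\downarrow t^*$. Hence part 1 of the theorem applies with some $t>t^*$.

The function $H$ is harmonic in $D\setminus[-1,1]$ and vanishes on $\partial D$. By the minimum principle every component of $D$ meets the segment, so $D$ is connected. By Lemma \ref{lm:limit}(c), for each $j$ the set $\{x\in[-1,1]:H(x)>t^*-1/j\}$ has positive length. Apply part 2 at one suitable point of each of these sets.
\end{proof}

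\noindent
{\bf Remark.} The condition $t^*<0$ holds if $\mu$ dominates a positive multiple of length on $[-1,1]$. Indeed, suppose that $V(x)=0$ at a point of the segment, and let $B_s$ be the disc of radius $s$ about $x$. The mean of $V$ over $\partial B_r$ then equals $\int_0^r\big(\frac c\pi A(\Omega\cap B_s)-\mu(B_s)\big)\frac{ds}s$. This is negative for small $r$, contradicting $V\ge0$.

\section{The Runge-free distribution of nodes}\label{sec:4}

In this section we find the distribution whose Runge region is the segment itself. Sums over odd indices below run over $1,3,5,\ldots$ For $\tau>0$ let
\begin{equation*}
S(\tau)=\sumodd\frac1{\sinh^2k\tau}.
\end{equation*}
Given $c>0$, choose $\tau$ so that
\begin{equation}\label{eq:tau}
c=-\frac{2S(\tau)^2}{S'(\tau)}.
\end{equation}
This is possible because the right-hand side is continuous, is asymptotic to $\pi^2/(8\tau)$ as $\tau\to0$, and is asymptotic to $4e^{-2\tau}$ as $\tau\to\infty$. Write $S=S(\tau)$. Let $\mu_c$ be the measure on $[-1,1]$ whose density $\rho$ is given parametrically, for $0<\theta<\pi$, by
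\begin{equation}\label{eq:rho}
x(\theta)=\frac1S\sumodd\frac{\cos k\theta}{\sinh^2k\tau},\qquad
\rho(x(\theta))=\frac c{\pi S}\Big(\frac1{\sin\theta}+4\sumodd\frac{\sin k\theta}{e^{2k\tau}-1}\Big).
\end{equation}
We will see that $x(\theta)$ decreases from $1$ to $-1$ and that $\mu_c$ is a probability measure.

\begin{theor}\label{thm:3}
Let $X_n\subset[-1,1]$ be arbitrary sets of $n$ nodes, and let $N_n/n\to c\in(0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $I_nf\to f$ uniformly on $[-1,1]$ for every $f$ analytic in a neighborhood of $[-1,1]$;
\item[(ii)] $\mu_n\to\mu_c$ weakly.
\end{enumerate}
If these conditions hold, the convergence is exponential for every such $f$. If they fail, the sequence $\max_{[-1,1]}|I_nf_w|$ is unbounded for some non-real $w$.
\end{theor}

\begin{proof}
We first solve the obstacle problem for $\mu_c$. Put $m=\tau-c/(2S)$.

\begin{lemma}\label{lm:explicit}
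The measure $\mu_c$ is a probability measure, $m>0$, and $H_{\mu_c,c}$ equals $-m$ on $[-1,1]$ and is greater than $-m$ elsewhere.
\end{lemma}
\begin{proof}
For $s>0$ and $0<\theta<\pi$ the function
\begin{equation*}
T(s,\theta)=\sumodd e^{-ks}\sin k\theta=\frac{\cosh s\,\sin\theta}{2(\cosh^2s-\cos^2\theta)}
\end{equation*}
is positive, and $\partial_sT<0$. The last sum in \eqref{eq:rho} equals $\sum_{j\ge1}T(2j\tau,\theta)$, so $\rho>0$. Likewise, the function
\begin{equation*}
Y(\tau,\theta)=\sumodd\frac{\sin k\theta}{\sinh k\tau}=2\sum_{j\ \mathrm{odd}}T(j\tau,\theta)
\end{equation*}
satisfies $Y>0$ and $\partial_\tau Y<0$ for $0<\theta<\pi$. Also, $\partial_\theta Y\ne0$ at $\theta=0,\pi$.

\emph{The domain.} Consider
\begin{equation*}
Z(\zeta)=\frac1{2S}\sumodd\frac{\zeta^k+\zeta^{-k}}{\sinh^2k\tau},\qquad e^{-2\tau}<|\zeta|<e^{2\tau}.
\end{equation*}
At $\zeta=e^{\tau+i\theta}$ we have $\im Z=Y/S$ and $\partial_\theta\re Z=(\partial_\tau Y)/S$. Hence $Z$ maps the circle $|\zeta|=e^\tau$ bijectively onto a smooth Jordan curve symmetric about $\R$. Let $\Omega_*$ be its interior.

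Since $Z(\zeta)=Z(1/\zeta)$, $Z$ is an analytic function of the variable $(\zeta+1/\zeta)/2$ on the closed ellipse corresponding to $1\le|\zeta|\le e^\tau$. By the argument principle this function maps the open ellipse conformally onto $\Omega_*$. It is real on the real axis and fixes $\pm1$, so it is increasing on $[-1,1]$ and preserves the sign of the imaginary part. Thus $x(\theta)=Z(e^{i\theta})$ decreases from 1 to $-1$, and $z=Z(\zeta)$ maps the annulus $1<|\zeta|<e^\tau$ conformally onto $\Omega_*\setminus[-1,1]$. By the area formula for a Laurent series and \eqref{eq:tau},
\begin{equation}\label{eq:area}
A(\Omega_*)=\frac\pi{S^2}\sumodd\frac{k\cosh k\tau}{\sinh^3k\tau}=-\frac{\pi S'(\tau)}{2S^2}=\frac\pi c.
\end{equation}

\emph{The potential.} For $1<|\zeta|<e^{2\tau}$ put
\begin{equation}\label{eq:Phi}
\Phi(\zeta)=Z(e^{2\tau}/\zeta)-Z(\zeta)=\frac2S\Big(\frac1{\zeta-1/\zeta}-\sumodd\frac{\zeta^k-\zeta^{-k}}{e^{2k\tau}-1}\Big).
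\end{equation}
On the circle $|\zeta|=e^\tau$ we have $e^{2\tau}/\zeta=\bar\zeta$, so $\Phi=\bar z-z=-2iy$. The second expression continues $\Phi$ across the unit circle, with simple poles at $\pm1$, and gives $\Phi(e^{i\theta})=-i\pi\rho(x(\theta))/c$ for $0<\theta<\pi$.

Consider the closed form
\begin{equation*}
c\,d(y^2)-c\re(\Phi\,dz)=-c\re\big((\Phi+2iy)\,dz\big).
\end{equation*}
It is smooth on the closed annulus $1\le|\zeta|\le e^\tau$, because $Z'(\pm1)=0$. It vanishes on the outer circle, so it has no period and equals $dV_*$ for a function $V_*$ vanishing on that circle. On the inner circle $y=0$, $dz$ is real and $\Phi$ is imaginary, so $V_*$ is constant there.

Regard $V_*$ as a function of $z$ and extend it by zero outside $\Omega_*$. It is continuous, even in $y$ and constant on $[-1,1]$. Off the segment it is $C^1$, with gradient $O(|z\mp1|^{-1/2})$ near $\pm1$. In $\Omega_*\setminus[-1,1]$ we have $\Delta V_*=2c$ and
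\begin{equation*}
\partial_yV_*=c(2y+\im\Phi),
\end{equation*}
which tends to $-\pi\rho$ on the upper side of the segment. Green's formula therefore gives
\begin{equation*}
\Delta V_*=2c\one_{\Omega_*}-2\pi\mu_c.
\end{equation*}
Since $V_*$ has compact support, \eqref{eq:area} shows that $\mu_c$ has mass 1.

\emph{Positivity.} The function $2y+\im\Phi$ is harmonic in the upper half of the annulus. It vanishes on the outer arc and on the two real sides, and it is negative on the inner arc. Its upper limits at $\zeta=\pm1$ are at most 0, because the singular term in \eqref{eq:Phi} has negative imaginary part for $\im\zeta>0$ and the other terms vanish at $\pm1$. By the maximum principle, $\partial_yV_*<0$ in the upper half of $\Omega_*$. Integrating along vertical lines, we get $V_*>0$ in $\Omega_*$.

Thus $cy^2-V_*$ is admissible for $(\mu_c,c)$. The solution $V,\Omega$ of this obstacle problem then satisfies $V\le V_*$, so $\Omega\subset\Omega_*$. The two sets have the same area. Hence $\Delta V=\Delta V_*$, and $V=V_*$.

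\emph{The constant.} As a function of $\zeta$, $H_{\mu_c,c}=cy^2-V_*$ is harmonic in the annulus with flux $2\pi$. Its circular mean therefore increases by $\tau$ from the inner circle to the outer one. On the outer circle it equals $cY^2/S^2$, with mean $c/(2S)$. So $V_*=m$ on the segment, and in particular $m>0$. Finally, $V_*$ is subharmonic in $\Omega_*\setminus[-1,1]$ with boundary values $0$ and $m$. Hence off the segment $H_{\mu_c,c}\ge-V_*>-m$.
\end{proof}

We next show that the potential of any other measure takes values on both sides of this constant.

\begin{lemma}\label{lm:rigid}
Let $\mu\ne\mu_c$ be a probability measure on $[-1,1]$, and let $H=H_{\mu,c}$. Then
\begin{equation*}
\inf_{\supp\mu}H<-m<\max_{[-1,1]}H.
\end{equation*}
\end{lemma}
\begin{proof}
Let $V,\Omega$ correspond to $\mu$, and recall that $V=-H$ on $\R$. Neither $V\ge V_*$ nor $V\le V_*$ can hold on all of $\C$. Indeed, otherwise $\Omega$ and $\Omega_*$ are nested sets of equal area, so $V-V_*=U_{\mu_c}-U_\mu$ by \eqref{eq:V}. This function vanishes near infinity and is harmonic in the connected set $\C\setminus[-1,1]$. So it vanishes there, and $\mu=\mu_c$.

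Suppose that $V\ge m$ on $[-1,1]$. The function $V_*-V$ is upper semicontinuous on $\C$, subharmonic in $\Omega_*\setminus[-1,1]$, and nonpositive outside this set. By the maximum principle $V_*\le V$ everywhere, which is impossible.

Suppose that $V\le m$ on $\supp\mu$. The function $V-V_*$ is subharmonic in $\Omega\setminus\supp\mu$, nonpositive outside this set, and continuous off $\supp\mu$. By the continuity principle \cite[Theorem 3.1.3]{ransford}, the lower limit of $U_\mu$ at a point of $\supp\mu$ equals its lower limit along $\supp\mu$. Since $V+U_\mu$ is continuous, the upper limit of $V-V_*$ at such a point is at most 0. By the maximum principle $V\le V_*$ everywhere, which is again impossible.
\end{proof}

Assume (ii). By Lemma \ref{lm:explicit}, $t^*=-m<0$ and $\{H\le t^*\}=[-1,1]$. Corollary \ref{cor:2} then gives (i), with an exponential rate.

Assume that (ii) fails. Pass to a subsequence along which $\mu_n\to\mu\ne\mu_c$, and let $H=H_{\mu,c}$. By Lemma \ref{lm:rigid} there is $x_0\in[-1,1]$ with $H(x_0)<-m$. Let $J$ be the component of the relatively open set $[-1,1]\cap D$ containing $x_0$. The closure of $J$ contains a point where $H>-m$. If $J=[-1,1]$, this follows from Lemma \ref{lm:rigid}; otherwise $J$ has an endpoint where $H=0$. By Lemma \ref{lm:limit}(c), $H>-m$ on a subset of $J$ of positive length.

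On the other hand, $H<-m$ in a disc about $x_0$, and this disc lies in the same component of $D$ as $J$. Part 2 of Theorem \ref{thm:2} now gives a point $x\in J$ and a non-real $w$ in the disc such that
\begin{equation*}
\limsup_{n\to\infty}|f_w(x)-I_nf_w(x)|^{1/n}=e^{H(x)-H(w)}>1.
\end{equation*}
Hence the interpolants of $f_w$ are unbounded, and (i) fails.
\end{proof}

\noindent
{\bf Remark.} The theorem shows that $\mu_c$, and hence $\Omega_*$, depends only on $c$. So the solution $\tau$ of \eqref{eq:tau} is unique, being determined by the conformal modulus of $\Omega_*\setminus[-1,1]$. As $c\to0$, formulas \eqref{eq:rho} tend to $x=\cos\theta$, $\rho=1/(\pi\sin\theta)$, which is the arcsine law. As $c\to\infty$, they tend to $x=1-2\theta/\pi$, $\rho=1/2$, which is the uniform law.

For $0<c<\infty$, however, both equally spaced and Chebyshev nodes exhibit the Runge phenomenon. The measure $\mu_c$ is not uniform, since $\rho$ is unbounded. If it were the arcsine law, the function $H_{\mu_c,c}-U_{\mu_c}$ would be harmonic in $\Omega_*$, even in $y$ and constant on the segment, and therefore constant in $\Omega_*$. This is impossible, since at the real points of $\partial\Omega_*$ the gradient of $H_{\mu_c,c}$ vanishes and that of $U_{\mu_c}$ does not.

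\medskip
Nodes satisfying (ii) can be obtained as quantiles of $\mu_c$. They also arise from the extremal problem considered in \cite{bdm}.

\begin{corol}
Let $N_n/n\to c\in(0,\infty)$, and let $X_n$ maximize $\det(e^{-N_n(x_k-x_l)^2/2})_{k,l=1}^n$ among sets of $n$ nodes in $[-1,1]$. Then $\mu_n\to\mu_c$. In particular, interpolation on these nodes converges exponentially for every function analytic on $[-1,1]$.
\end{corol}
\begin{proof}
Suppose that $\mu_n\to\mu\ne\mu_c$ along a subsequence, and let $H=H_{\mu,c}$. By the lower bound in \eqref{eq:power}, Lemma \ref{lm:limit}(b,c) and Lemma \ref{lm:rigid},
\begin{equation*}
\liminf\frac1n\ln\max_{[-1,1]}\sigma_{X_n}\ge\max_{[-1,1]}H>-m.
\end{equation*}
Given $x\in\supp\mu$, choose $a_n\in X_n$ with $a_n\to x$, and put $X_n'=X_n\setminus\{a_n\}$. Adding a node $a$ to $X_n'$ multiplies the determinant by $\sigma_{X_n'}(a)^2$. Therefore
\begin{equation*}
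\sigma_{X_n'}(a_n)=\max_{[-1,1]}\sigma_{X_n'}\ge\max_{[-1,1]}\sigma_{X_n}.
\end{equation*}
The sets $X_n'$ also have the limiting distribution $\mu$. Applying to them the upper bound in \eqref{eq:power} and Lemma \ref{lm:limit}(a), we get $H(x)>-m$. As $x\in\supp\mu$ was arbitrary, this contradicts Lemma \ref{lm:rigid}.
\end{proof}

\section{Expected improvement with a narrowing covariance}\label{sec:5}

We now apply Corollary \ref{cor:1} to the minimization of a real function $f$ on $[-1,1]$ by expected improvement (EI). Write
\begin{equation*}
f^*=\min_{[-1,1]}f,\qquad f_n^*=\min_{k\le n}f(x_k).
\end{equation*}
The first point $x_1$ is arbitrary. At step $n$ we model $f$ by the centered Gaussian process with covariance $e^{-N_n(x-x')^2/2}$, and let $\xi_{x;n}$ be this process conditioned on the values of $f$ at $x_1,\ldots,x_n$. The variable $\xi_{x;n}$ is normal with mean $I_nf(x)$, and its standard deviation is the power function $\sigma_n(x)$. The next point $x_{n+1}$ is any exact maximizer on $[-1,1]$ of
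\begin{equation*}
\mathfrak I_n(x)=\mathsf E\,(f_n^*-\xi_{x;n})_+.
\end{equation*}
This function vanishes at the previous points and is positive elsewhere, so all the points $x_k$ are distinct. The algorithm studied in \cite{yar} is the case of constant $N_n$. Decreasing length scales have been used to handle unknown hyperparameters in other optimization algorithms, for objectives in a native space \cite{bsk}.

\begin{theor}\label{thm:4}
Let $0<\delta\le1$, and let $f$ be real on $[-1,1]$ and bounded and analytic in the $\delta$-neighborhood of $[-1,1]$ in $\C$. Suppose that $N_n$ is nondecreasing, $N_n=o(n^{4/3})$, and $N_n\ge4(n+1)/\delta^2$ for large $n$. Then for all sufficiently large $n$
\begin{equation*}
f_n^*-f^*\le e^{-\kappa n^2/N_n},
\end{equation*}
where $\kappa>0$ is an absolute constant. In particular, if $N_n=n\ln(n+1)$, then for every real-analytic $f$ on $[-1,1]$ we have $f_n^*-f^*\le e^{-\kappa n/\ln(n+1)}$ for all sufficiently large $n$.
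\end{theor}

\begin{proof}
Fix a large $n$, put $N=N_n$, and consider the steps $k$ with $n/2\le k<n$. By Corollary \ref{cor:1}, on $[-1,1]$ we have
\begin{equation*}
|f-I_kf|\le B\sigma_k,\qquad B=C_fN^{1/4},
\end{equation*}
where $C_f\ge1$ depends only on the bound for $|f|$. Let $r_k(x)=(f_k^*-f(x))_+$ be the true improvement. The following inequalities are variants of those used in \cite{bull,yar}.

\begin{lemma}\label{lm:ei}
For large $n$, $n/2\le k<n$ and $x\in[-1,1]$,
\begin{equation*}
|\mathfrak I_k(x)-r_k(x)|\le(B+1)\sigma_k(x),\qquad\mathfrak I_k(x)\ge e^{-B^2}r_k(x).
\end{equation*}
\end{lemma}
\begin{proof}
The left-hand side of the first inequality is at most $\mathsf E|\xi_{x;k}-f(x)|\le(B+1)\sigma_k(x)$. For the second, note that $\mathfrak I_k(x)\ge r_k(x)\,\mathsf P(\xi_{x;k}\le f(x))$. This probability is at least the probability that a standard normal variable is below $-B$, which exceeds $e^{-B^2}$ for large $B$.
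\end{proof}

Our aim is to find a step at which the maximal expected improvement is much smaller than $e^{-B^2}$. Divide $[-1,1]$ into $L=\lceil1300N/n\rceil$ equal segments, and put $j=\lfloor n/(4L)\rfloor$. Since $n\le N=o(n^{4/3})$, we have $L\le1301N/n$ and $n/L\to\infty$. So for large $n$
\begin{equation}\label{eq:j}
j\ge\frac n{8L}\ge\frac{n^2}{10408\,N},
\end{equation}
and one of the segments, say $J$, contains at least $(n-1)/(2L)\ge j+2$ of the points $x_{k+1}$ with $n/2\le k<n$. Let $x_{k+1}$ and $x_{l+1}$, $k<l$, be the last two of them. At both steps $k$ and $l$ there are already at least $j$ nodes in $J$.

We bound the power function on $J$ by the usual polynomial interpolation argument, see \cite{yarei,ko}. A function $g$ in the unit ball of the native space with shape parameter at most $N$ satisfies $|g^{(j)}|^2\le N^j(2j-1)!!\le(2N)^jj!$ on $\R$. If $g$ has $j$ zeros in $J$, then $|g|\le(2/L)^j\max_J|g^{(j)}|/j!$ on $J$. Hence on $J$
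\begin{equation*}
\max(\sigma_k^2,\sigma_l^2)\le\frac{(8N/L^2)^j}{j!}\le\Big(\frac{8eN}{L^2j}\Big)^j\le\Big(\frac{64eN}{Ln}\Big)^j\le\Big(\frac{64e}{1300}\Big)^j\le e^{-2j}.
\end{equation*}

Put $\eta=(B+1)e^{-j}$. Since $x_{k+1}$ maximizes $\mathfrak I_k$ and both $x_{k+1}$ and $x_{l+1}$ lie in $J$, Lemma \ref{lm:ei} gives
\begin{equation*}
f_k^*-f(x_{l+1})\le\mathfrak I_k(x_{l+1})+\eta\le\mathfrak I_k(x_{k+1})+\eta\le f_k^*-f_{k+1}^*+2\eta.
\end{equation*}
As $f_l^*\le f_{k+1}^*$, it follows that $r_l(x_{l+1})\le2\eta$. Therefore
\begin{equation*}
\max_{[-1,1]}\mathfrak I_l=\mathfrak I_l(x_{l+1})\le3\eta.
\end{equation*}
Applying the second inequality of Lemma \ref{lm:ei} at a global minimizer of $f$, we obtain
\begin{equation*}
f_n^*-f^*\le f_l^*-f^*\le3(B+1)e^{B^2-j}.
\end{equation*}
Finally, $B^2=O(\sqrt N)=o(n^2/N)$ because $N=o(n^{4/3})$. By \eqref{eq:j}, the theorem holds with $\kappa=1/20000$.
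\end{proof}

We close with a few comments on the scope of these results. Theorem \ref{thm:4} concerns a prescribed sequence $N_n$, and it makes no claim about a fixed covariance or about one estimated from the data. If $\delta$ is known, the choice $N_n=4(n+1)/\delta^2$ gives an exponential rate, however small $\delta$ is. If it is not known, the choice $N_n=n\ln(n+1)$ loses a logarithm in the exponent. We have not tried to optimize $\kappa$ or the powers of $n$ in Theorem \ref{thm:1}.

All our results are univariate and assume exact arithmetic. In particular, the distribution $\mu_c$ removes the Runge phenomenon, but we do not claim that it makes the interpolation matrix well-conditioned.

\end{document}
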